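# From Certificate to Exact Range: Optimal Ollivier–Ricci Bounds from Balanced Forman Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Micaletto and Nigrelli showed that the Balanced Forman (BF) curvature of an edge and its endpoint degrees confine its lazy Ollivier–Ricci (OR) curvature to an explicit interval. We find the smallest such interval. For unweighted simple graphs, any endpoint degrees $2\le a\le b$, any two idleness values in $[0,1)$, and any attainable BF value, we give the minimum and the maximum of OR curvature, together with graphs that attain them. Both are computed from the exact BF value in $\mathcal O(a\log b)$ arithmetic operations, and the lazy, non-lazy, and Lin–Lu–Yau curvatures are all covered. In the same generality we determine the optimal monotone transfer moduli. For the lazy walk, we characterize the edges on which the earlier lower modulus is exact, and we show that the gain can be of constant order. On one family of edges the earlier interval tends to $[-2,0]$ while ours is a single point, and on another the earlier upper modulus exceeds the optimal one by $1-o(1)$.

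## 1 Introduction

The Ollivier–Ricci (OR) curvature of an edge is defined by an optimal transport problem between random walks started at its endpoints (Ollivier, 2009). Balanced Forman (BF) curvature is a formula in degrees, triangles, and 4-cycles (Topping et al., 2022). Both are used to locate bottlenecks in graph learning (Topping et al., 2022; Nguyen et al., 2023), and a result stated in one applies to the other only through a comparison theorem.

Topping et al. (2022) proved that BF is at most the curvature of Lin, Lu, and Yau (2011, henceforth LLY). Micaletto and Nigrelli (2026a, henceforth MN) obtained a two-sided comparison for the lazy walk, which is uniform on closed neighborhoods. They showed that their bounds are attained on several classes of edges. They left open the extension to other idleness values and the description of all edges on which their lower bound is exact.

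### 1.1 The Question

We ask for the best bounds on OR curvature that a BF value can give. Fix the two endpoint degrees, with minimum $a\ge2$ and maximum $b$, and an idleness in $[0,1)$ at each endpoint. Write $\kappa$ for the resulting OR curvature. Over all edges with these degrees in all finite, simple, connected, unweighted graphs, define

$$
\kappa^-(\zeta):=\min\{\kappa:\kappa_{\rm BF}=\zeta\},\qquad \kappa^+(\zeta):=\max\{\kappa:\kappa_{\rm BF}=\zeta\},
$$

$$
\varphi^\star(\zeta):=\min\{\kappa:\kappa_{\rm BF}\ge\zeta\},\qquad \psi^\star(\zeta):=\max\{\kappa:\kappa_{\rm BF}\le\zeta\}.
$$

We call $[\kappa^-(\zeta),\kappa^+(\zeta)]$ the *optimal BF interval*, and $\varphi^\star,\psi^\star$ the *optimal moduli*. We determine all four functions.

The argument has two steps. Given the number of triangles, the extreme curvatures depend on the 4-cycles only through the minimum weight of a vertex cover of a bipartite graph. BF reads a different statistic of that graph: its number of non-isolated vertices divided by its maximum degree. We find the exact extremes of the first statistic at each value of the second.

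### 1.2 What This Affords

Every interval that is valid for all graphs and reads only BF and the endpoint degrees contains $[\kappa^-,\kappa^+]$. In particular, the interval of MN contains ours, and no further improvement is possible from the same input. These data decide a query $\kappa<\vartheta$ exactly when $\kappa^+<\vartheta$ or $\kappa^-\ge\vartheta$.

### 1.3 Contributions

- **(C1)** For all degrees $2\le a\le b$ and all idleness values in $[0,1)$, we determine the optimal BF interval and evaluate it in $\mathcal O(a\log b)$ operations (Theorem 5.1).
- **(C2)** In the same generality we give the optimal moduli (Theorem 5.2). This answers the question of MN on other idleness values.
- **(C3)** For the lazy walk and $a\ge2$, we characterize the edges on which the lower modulus of MN is exact (Theorem 5.4). This answers their exactness problem.
- **(C4)** For the lazy walk, we exhibit gains of $2-o(1)$ in the width of the interval and $1-o(1)$ in the upper modulus. For large equal degrees, the upper end improves by at least $1/3$ at a positive fraction of all attainable BF values (Proposition 6.1).

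Sections 2 and 3 cover earlier work and notation. Section 4 solves the two local problems, and Section 5 combines them. Section 6 compares the result with MN, and Section 7 discusses its scope. The longer proofs are in Appendix A.

## 2 Related Work

*Relations Between OR and BF Curvature.* The closest work is MN, whose result we recall as Theorem 3.3. We take from them the view of a BF value as a budget shared between triangles and 4-cycles, and the use of vertex covers to build Kantorovich potentials. A retitled version of their preprint (Micaletto and Nigrelli, 2026b) finds the attainable range of OR curvature given the neighbor lists around one endpoint, by comparing distances across all graphs consistent with those lists. We use the same comparison principle. Their input is much richer than a BF value, and it fixes the bipartite graph over which we optimize.

*Combinatorial Bounds on OR Curvature.* Jost and Liu (2014) bound the non-lazy curvature by degrees and triangles. Bhattacharya and Mukherjee (2015) and MN add a matching term. The lower bound in Proposition 4.1 has the same shape, with a cover weight in place of the matching number.

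*Exact Formulas.* For bipartite graphs there are formulas by Bhattacharya and Mukherjee (2015) and by Lin, You, and Zhao (2026). Xia (2026) uses a covering program for the LLY curvature of triangle-free edges. General min-cut and matching formulations are due to Micaletto (2026) and to Mijailovic and Petrache (2026). Theorem 9 of Micaletto (2026) evaluates our graph $G^-$ below for the lazy walk with equal degrees and no triangles. Our proof of Proposition 4.1 sorts integer potentials by their increment along the edge, as in Bourne et al. (2018).

These formulas evaluate a given graph. To our knowledge, the extremes over all graphs with a given BF value have not been determined before.

## 3 Preliminaries

Graphs are finite, simple, connected, and unweighted, apart from the auxiliary bipartite graphs, which may be disconnected. We write $\mathcal N(u)$ for the neighborhood of $u$, $d_u$ for its degree, and $[x]_+:=\max\{x,0\}$.

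Fix an edge $(i,j)$ and $\alpha_i,\alpha_j\in[0,1)$. For $u\in\{i,j\}$, the measure $\mu_u$ puts mass $\alpha_u$ at $u$ and mass $w_u:=(1-\alpha_u)/d_u$ at each neighbor of $u$. **Throughout, both degrees are at least $2$, and the endpoints are labeled so that $w_i\ge w_j$.** Table 1 lists the notation.

**Table 1.** Local quantities of the edge $(i,j)$.

| Concept | Definition |
|---|---|
| Neighbor sets | $\mathcal C:=\mathcal N(i)\cap\mathcal N(j)$, $\ \mathcal U_i:=\mathcal N(i)\setminus(\mathcal C\cup\{j\})$, and likewise $\mathcal U_j$ |
| Degrees and triangles | $a:=\min\{d_i,d_j\}$, $\ b:=\max\{d_i,d_j\}$, $\ t:=\lvert\mathcal C\rvert$ |
| Sizes of $\mathcal U_i,\mathcal U_j$ | $m_t:=d_i-1-t$, $\ n_t:=d_j-1-t$ |
| Masses | $X_t:=m_tw_i$, $\ Y_t:=n_tw_j$, $\ \Delta:=w_i-w_j$ |
| Cross-edge graph $H$ | the bipartite graph of the edges between $\mathcal U_i$ and $\mathcal U_j$ |
| $\Xi(H)$, $\gamma(H)$ | its number of non-isolated vertices and its maximum degree |
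| Ratio $\rho(H)$ | $\Xi(H)/\gamma(H)$, and $0$ if $H$ has no edge |
| Cover weight $\tau(H)$ | least weight of a vertex cover of $H$, with weight $w_i$ on each vertex of $\mathcal U_i$ and $w_j$ on each vertex of $\mathcal U_j$ |
| BF coefficients | $S:=2/a+2/b-2$, $\ T:=2/b+1/a$ |

The residual $r:=\mu_i-\mu_j$ is supported on $\Omega:=\{i,j\}\cup\mathcal C\cup\mathcal U_i\cup\mathcal U_j$. Its values are

$$
r_i:=\alpha_i-w_j\ \text{ at } i,\quad r_j:=w_i-\alpha_j\ \text{ at } j,\quad \Delta\ \text{ on }\mathcal C,\quad w_i\ \text{ on }\mathcal U_i,\quad -w_j\ \text{ on }\mathcal U_j .
$$

The distance $W_1(\mu_i,\mu_j)$ is the least cost of a coupling of the two measures under the graph metric. Kantorovich–Rubinstein duality (Villani, 2003) gives

$$
W_1(\mu_i,\mu_j)=\max\Big\{\sum_{u\in\Omega}f(u)r(u):\ f\text{ is 1-Lipschitz on }\Omega\Big\}.\tag{3.1}
$$

Hence $W_1$ is also the least cost of moving the positive part of $r$ to its negative part. We may take $f$ integer-valued, because $f$ is the average over $\sigma\in[0,1)$ of the 1-Lipschitz functions $\lfloor f+\sigma\rfloor$.

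**Definition 3.1 (Edge Curvatures).** The OR and BF curvatures of $(i,j)$ are

$$
\kappa:=1-W_1(\mu_i,\mu_j),\qquad \kappa_{\rm BF}:=S+Tt+\rho(H)/b .
$$

The *lazy walk* has $\alpha_u=1/(d_u+1)$, and the *non-lazy walk* has $\alpha_u=0$. The LLY curvature equals $2\kappa$ at $\alpha_i=\alpha_j=1/2$ (Bourne et al., 2018, Remark 5.4). In these three cases $d_i=a$ and $d_j=b$.

**Lemma 3.2 (Size of a Cover).** *Every vertex cover $K$ of $H$ satisfies $2|K|\ge\rho(H)$, strictly if $\gamma(H)\ge2$.*

*Proof.* Suppose that $H$ has an edge. Each non-isolated vertex lies in $K$ or has a neighbor there, so $\Xi\le(\gamma+1)|K|\le2\gamma|K|$. The last inequality is strict for $\gamma\ge2$. ∎

The smaller side is a cover, so $\rho(H)\le2(a-1-t)$. Since $bT\ge3$, all BF values lie in $[S,S+T(a-1)]$. For $\zeta$ in this range, put

$$
\rho_t:=b(\zeta-S-Tt),\qquad t^*:=\lfloor(\zeta-S)/T\rfloor .
$$

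An edge with $t$ triangles has $\kappa_{\rm BF}=\zeta$ exactly when $\rho(H)=\rho_t$.

For the lazy walk, put

$$
L^0:=3w_i+3w_j-2,\qquad \Theta(t):=(3+t)w_j-w_i,\qquad \lambda_1:=\frac{w_i+2w_j}{T},\qquad\lambda_2:=bw_j .
$$

Then $(\lambda_2-\lambda_1)T=(b-a)/(a(a+1)(b+1))$. Thus $\lambda_1\le\lambda_2$, with equality exactly when $a=b$.

**Theorem 3.3 (MN).** *For the lazy walk and $\zeta\in[S,S+T(a-1)]$, define*

$$
\varphi(\zeta):=L^0+\lambda_1(\zeta-S),\qquad \varphi^{\mathbb Z}(\zeta):=L^0+\lambda_1Tt^*+\lambda_2\rho_{t^*}/b,
$$

$$
\psi(\zeta):=\max_{t\in\{0,\dots,t^*\}}\Big(\Theta(t)-\Big[X_t-\frac{(b-1)\rho_t}{a+b+2}\Big]_+\Big).
$$

*Then $\kappa_{\rm BF}\ge\zeta$ implies $\kappa\ge\varphi(\zeta)$, and $\kappa_{\rm BF}\le\zeta$ implies $\kappa\le\psi(\zeta)$. If $\kappa_{\rm BF}=\zeta$, then $\kappa\in[\varphi^{\mathbb Z}(\zeta),\psi(\zeta)]$.*

We use this theorem only for comparison. An *operation* below means an arithmetic operation, a comparison, or rounding to an integer.

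## 4 Local Bounds on Curvature and Cover Weight

Proposition 4.1 gives the extreme curvatures when $t$ and $H$ are known. Lemma 4.2 and Theorem 4.3 give the extreme cover weights when only $\rho(H)$ is known.

**Proposition 4.1 (Extremes for a Given Cross-Edge Graph).** *Define*

$$
\begin{aligned}
L(t,\tau)&:=1-Y_t-\max\big\{-r_i,\ \ t\Delta+X_t-\tau,\ \ r_i+t\Delta+2(X_t-\tau)\big\},\\
U(t,\tau)&:=1-Y_t-\max\big\{[-r_i]_++[-r_j]_+,\ \ X_t-\tau+\max\{0,r_i,-r_j\}\big\}.
\end{aligned}
$$

*Let $0\le t\le a-1$, and let $H$ be any bipartite graph with sides of sizes $m_t$ and $n_t$. Among edges with $t$ triangles and cross-edge graph $H$, the minimum of $\kappa$ is $L(t,\tau(H))$ and the maximum is $U(t,\tau(H))$.*

*Proof Sketch.* The minimum is attained by the graph $G^-(t,H)$ on $\Omega$ that has only the edges at $i$, the edges at $j$, and those of $H$. The maximum is attained by adding every permitted edge and one auxiliary vertex. In both graphs (3.1) reduces to a vertex cover problem (see Appendix A.1). ∎

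Both functions are nondecreasing in $\tau$. Table 2 gives their forms for the standard curvatures.

**Table 2.** The bounds of Proposition 4.1. The LLY row is the case $\alpha_i=\alpha_j=1/2$, with curvature and weights doubled.

| Curvature | Cover weights | $L(t,\tau)$ | $U(t,\tau)$ |
|---|---|---|---|
| Lazy | $\frac1{a+1},\frac1{b+1}$ | $L^0+\lambda_1Tt+2\tau$ | $\Theta(t)-X_t+\tau$ |
| Non-lazy | $\frac1a,\frac1b$ | $\min\{\frac tb,\ \frac S2+\frac{2t}b+\tau,\ S+Tt+2\tau\}$ | $\min\{\frac tb,\ \frac S2+\frac ta+\frac tb+\tau\}$ |
| LLY | $\frac1a,\frac1b$ | $S+Tt+2\tau$ | $\frac{1+t}a+\frac{2+t}b-1+\tau$ |

For the rest of this section, fix the sizes $m=|\mathcal U_i|$ and $n=|\mathcal U_j|$. A *profile* is a triple $(x,y,\gamma)$ of positive integers with

$$
x\le m,\qquad y\le n,\qquad x\le\gamma y,\qquad y\le\gamma x,\qquad \gamma\le\max\{x,y\}.
$$

It has *type $i$* if $\gamma\le x$ and *type $j$* if $\gamma\le y$, and it may have both. Every $H$ with an edge has a profile, formed by its numbers of non-isolated vertices in $\mathcal U_i$ and in $\mathcal U_j$ and its maximum degree.

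Clearly $\tau(H)\le\min\{xw_i,yw_j\}$. When $\gamma-1<w_i/w_j<\gamma$, the degree bound can prevent equality.

**Lemma 4.2 (Largest Cover Weight of a Profile).** *For a profile $(x,y,\gamma)$, put $\ell:=y-(\gamma-1)x$ and $\delta:=w_i-(\gamma-1)w_j$. If $0<\delta<w_j$, let $s:=\lfloor w_j/\delta\rfloor$ and $e:=w_j-s\delta$. Otherwise let $s:=e:=0$. Graphs with this profile exist, and their largest cover weight is*

$$
F(x,y,\gamma):=\min\big\{xw_i,\ \ yw_j-e\,[(s+1)\ell-x]_+\big\}.
$$

*Proof Sketch.* The degree bound forces at least $\ell$ components. When $\ell\ge1$, the best choice is a union of $\ell$ trees of nearly equal size (see Appendix A.2). ∎

Let $\mathcal H(m,n,\rho)$ be the set of bipartite graphs on these sides with $\rho(H)=\rho$. When it is nonempty, let $\tau^-(m,n,\rho)$ and $\tau^+(m,n,\rho)$ be the least and largest cover weights in it. For $\rho=0$ it consists of the edgeless graph, and $\tau^\pm=0$.

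For a positive rational $\rho=P/Q$ in lowest terms, define the *base pair* $(N_0,\gamma_0)$ to be $(2P,2)$ if $\rho$ is an odd integer, and $(P,Q)$ otherwise.

**Theorem 4.3 (Extreme Cover Weights at a Given Ratio).** *Let $\rho\ne0$.*

*(i) The set $\mathcal H(m,n,\rho)$ is nonempty if and only if $\rho$ is rational, $\rho>1$, and*

$$
N_0\le m+n,\qquad N_0\le(\gamma_0+1)\min\{m,n\},\qquad\gamma_0\le\max\{m,n\}.\tag{4.1}
$$

*(ii) In that case, $\tau^-(m,n,\rho)$ is the minimum of $pw_i+qw_j$ over the integers $p,q\ge0$ for which $\bar x:=\min\{m,p+\gamma_0q\}$ and $\bar y:=\min\{n,\gamma_0p+q\}$ satisfy*

$$
\bar x+\bar y\ge N_0,\qquad\max\{\bar x,\bar y\}\ge\gamma_0 .\tag{4.2}
$$

*(iii) In the same case, $\tau^+(m,n,\rho)$ is the maximum of $F(x,y,\gamma)$ over the profiles with $x+y=\rho\gamma$. Within each type, only the largest $\gamma$ that occurs is needed.*

*(iv) Given $\rho$ in lowest terms, the test in (i) and both values take $\mathcal O(1)$ operations.*

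*Proof Sketch.* A cover with $p$ and $q$ vertices on the two sides limits the numbers of non-isolated vertices, which gives (4.2). An exchange argument shows that there is no other obstruction. For (iii), a profile can be enlarged whenever a larger $\gamma$ occurs in its type, and this does not decrease $F$. Both optimizations then reduce to a bounded number of candidates (see Appendix A.3). ∎

## 5 Optimal Bounds from Balanced Forman Curvature

Call $t\in\{0,\dots,a-1\}$ *admissible* for $\zeta$ if $\rho_t=0$ or $(m_t,n_t,\rho_t)$ passes the test of Theorem 4.3(i). Let $\mathcal A(\zeta)$ be the set of admissible $t$.

**Theorem 5.1 (The Optimal BF Interval).** *Fix endpoint degrees with $2\le a\le b$ and idleness values $\alpha_i,\alpha_j\in[0,1)$. A number $\zeta\in[S,S+T(a-1)]$ is the BF curvature of an edge with these degrees if and only if $\mathcal A(\zeta)\neq\varnothing$. In that case*

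$$
\kappa^-(\zeta)=\min_{t\in\mathcal A(\zeta)}L\big(t,\tau^-(m_t,n_t,\rho_t)\big),\qquad
\kappa^+(\zeta)=\max_{t\in\mathcal A(\zeta)}U\big(t,\tau^+(m_t,n_t,\rho_t)\big).
$$

*Each end is attained in a graph with at most $a+b+1$ vertices. Given $\zeta$ as an exact fraction, both are computed in $\mathcal O(a\log b)$ operations.*

*Proof.* An edge has BF value $\zeta$ exactly when its pair $(t,H)$ satisfies $H\in\mathcal H(m_t,n_t,\rho_t)$. By Theorem 4.3(i), this set is nonempty exactly for admissible $t$. By Proposition 4.1 every such pair occurs, with extreme curvatures $L(t,\tau(H))$ and $U(t,\tau(H))$. Monotonicity in $\tau$ gives the two formulas. The extremal graphs of Appendix A.1 have at most $|\Omega|+1\le a+b+1$ vertices.

For attainable $\zeta$, each $\rho_t$ is a fraction whose reduced numerator and denominator are bounded by a polynomial in $b$. Euclid's algorithm finds them in $\mathcal O(\log b)$ operations. There are $a$ values of $t$, so Theorem 4.3(iv) gives the cost. ∎

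For the moduli, the ratio $\rho(H)$ is constrained on one side only. Matchings and complete bipartite graphs then suffice as extremal cross-edge graphs.

**Theorem 5.2 (The Optimal Moduli).** *Fix degrees and idleness values as in Theorem 5.1, and let $\zeta\in[S,S+T(a-1)]$. Put*

$$
M_t:=\big\lceil[\rho_t]_+/2\big\rceil,\qquad\theta_t:=[\rho_t-1]_+,\qquad
\hat\tau_t:=\min\big\{X_t,\ Y_t,\ \max\{w_i\lfloor\theta_tn_t\rfloor,\ w_j\lfloor\theta_tm_t\rfloor\}\big\}.
$$

*Then, with $t$ ranging over the nonnegative integers,*

$$
\varphi^\star(\zeta)=\min_{t+M_t\le a-1}L(t,M_tw_j),\qquad
\psi^\star(\zeta)=\max_{t\in\{t^*-1,\,t^*\}}U(t,\hat\tau_t).
$$

*Proof.* The condition $\kappa_{\rm BF}\ge\zeta$ means $\rho(H)\ge\rho_t$. By Lemma 3.2, every cover then has at least $M_t$ vertices. Hence $M_t\le a-1-t$ and $\tau(H)\ge M_tw_j$. Conversely, if $M_t\le a-1-t$, a matching with $M_t$ edges has ratio $2M_t\ge\rho_t$ and cover weight $M_tw_j$. Proposition 4.1 gives the first formula.

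The condition $\kappa_{\rm BF}\le\zeta$ means $t\le t^*$ and $\rho(H)\le\rho_t$. We claim that the largest cover weight under this constraint is $\hat\tau_t$.

Let $H$ have profile $(x,y,\gamma)$, with a vertex of degree $\gamma$ in $\mathcal U_i$. Then $\gamma\le y\le n_t$, so

$$
x=\rho(H)\gamma-y\le\theta_t\gamma\le\theta_tn_t,
$$

and $\tau(H)\le w_i\lfloor\theta_tn_t\rfloor$. If that vertex is in $\mathcal U_j$, we get $\tau(H)\le w_j\lfloor\theta_tm_t\rfloor$ in the same way. Since also $\tau(H)\le\min\{X_t,Y_t\}$, we have $\tau(H)\le\hat\tau_t$.

For attainment, join $k:=\min\{m_t,\lfloor\theta_tn_t\rfloor\}$ vertices of $\mathcal U_i$ to all of $\mathcal U_j$. This graph is edgeless if $k=0$, and otherwise its ratio is at most $1+k/n_t\le\rho_t$. Its cover weight is $\min\{kw_i,Y_t\}$. Either this graph or its mirror image attains $\hat\tau_t$.

Thus $\psi^\star(\zeta)=\max_{t\le t^*}U(t,\hat\tau_t)$. For $t<t^*$ we have $\rho_t\ge bT\ge3$, so $\hat\tau_t=\min\{X_t,Y_t\}$. Then $U(t,\hat\tau_t)$ increases with $t$, because $Y_t$ and $\max\{X_t,Y_t\}$ decrease. Only $t^*-1$ and $t^*$ remain. ∎

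**Corollary 5.3 (The Lazy Upper Modulus).** *For the lazy walk, let $h:=\big[m_{t^*}-\lfloor\theta_{t^*}n_{t^*}\rfloor\big]_+$. Then*

$$
\psi^\star(\zeta)=\begin{cases}\Theta(0)-h/(a+1),&t^*=0,\\ \Theta(t^*)-\min\{h,1\}/(b+1),&t^*\ge1.\end{cases}
$$

*Proof.* Here $m_t\le n_t$ and $X_t\le Y_t$, so $U(t^*,\hat\tau_{t^*})=\Theta(t^*)-hw_i$. If $t^*\ge1$, the other candidate is $\Theta(t^*-1)=\Theta(t^*)-w_j$, and $w_j\le w_i$. ∎

We next identify the edges on which the affine modulus $\varphi$ of Theorem 3.3 is attained.

**Theorem 5.4 (Exactness of the Affine Modulus).** *For the lazy walk and $a\ge2$, an edge satisfies $\kappa=\varphi(\kappa_{\rm BF})$ if and only if one of the following holds.*

*(i) $a<b$, no edge joins $\mathcal C$ to $\mathcal U_j$, and every pair in $\mathcal U_i\times\mathcal U_j$ is at distance $3$.*

*(ii) $a=b$, the edges of $H$ form a matching, possibly empty, and every pair of unmatched vertices in $\mathcal U_i\times\mathcal U_j$ is at distance $3$.*

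*Proof.* Table 2, Lemma 3.2, and $\lambda_1\le\lambda_2$ give

$$
\kappa\ \ge\ L^0+\lambda_1Tt+2\tau(H)\ \ge\ L^0+\lambda_1Tt+\lambda_2\rho(H)/b\ \ge\ \varphi(\kappa_{\rm BF}).
$$

The second inequality is an equality exactly when $H$ is a matching. The third is an equality exactly when $a=b$ or $H$ is edgeless. Assume that both hold.

For the lazy walk, $r_i=r_j=\Delta$ and $Y_t=(2+t)\Delta+X_t$. So the first inequality is an equality exactly when

$$
W_1(\mu_i,\mu_j)=(3+2t)\Delta+3X_t-2\tau(H).\tag{5.1}
$$

Let $a<b$, so that $\tau(H)=0$. The residual is negative on $\mathcal U_j$ and positive on the rest of $\Omega$. The distances to a vertex of $\mathcal U_j$ are $1$ from $j$, $2$ from $i$, at most $2$ from $\mathcal C$, and at most $3$ from $\mathcal U_i$. Under (i) all these bounds are attained, so every plan has the cost (5.1). If (i) fails, the plan that spreads each supply uniformly over $\mathcal U_j$ is strictly cheaper.

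Let $a=b$, and let $H$ have $M$ edges. The residual is $w_i$ on $\mathcal U_i$, $-w_i$ on $\mathcal U_j$, and zero elsewhere. The right side of (5.1) is $(M+3(m_t-M))w_i$.

If two unmatched vertices on opposite sides are at distance $2$, a bijection that extends $H$ and pairs them costs less than this. Otherwise, give each matched vertex the label $1/2$ and each unmatched vertex the label $3/2$. Every distance between the two sides is at least the sum of the two labels. Hence every plan costs at least $(M+3(m_t-M))w_i$, and (5.1) holds. ∎

## 6 Comparison with the Prior Interval

This section concerns the lazy walk. By optimality, $[\kappa^-,\kappa^+]\subseteq[\varphi^{\mathbb Z},\psi]$, $\varphi\le\varphi^\star$, and $\psi^\star\le\psi$.

**Proposition 6.1 (Gains of Constant Order).** *Consider the lazy walk.*

*(i) Let $a\ge5$ be prime, $b=(a-1)(a-2)+1$, and $\zeta=S+(a-1)^2/((a-2)b)$. Then $\zeta$ is attainable and $\kappa^-(\zeta)=\kappa^+(\zeta)=\Theta(0)$. As $a\to\infty$, $\varphi^{\mathbb Z}(\zeta)\to-2$ and $\psi(\zeta)\to0$.*

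*(ii) If $b=a^2$ and $\zeta=S+1/(b-1)$, then $\psi(\zeta)-\psi^\star(\zeta)=(a-2)/(a+1)$.*

*(iii) There is $c>0$ such that, for $a=b=d$ large enough, $\psi(\zeta)-\kappa^+(\zeta)\ge1/3$ for at least a fraction $c$ of the attainable BF values $\zeta$.*

*Proof.* (i) We have $\rho_t=(a-1)^2/(a-2)-2t-bt/a$ and $b\equiv3\pmod a$. For $1\le t\le a-1$, the reduced denominator of $\rho_t$ is therefore $a(a-2)$. This exceeds $b-1$, so $t$ is not admissible.

For $t=0$, the reduced numerator is $(a-1)^2=m_0+n_0$. Hence $H$ has no isolated vertex and $\gamma(H)=a-2$. Since $n_0=(a-2)m_0$, the only such graph consists of $a-1$ disjoint stars centered in $\mathcal U_i$, each with $a-2$ leaves. As $w_i\le(a-2)w_j$, its cover weight is $X_0$, and $L(0,X_0)=U(0,X_0)=\Theta(0)$.

The limits follow from $L^0\le\varphi^{\mathbb Z}(\zeta)\le L^0+\rho_0/(b+1)$ and $\Theta(0)\le\psi(\zeta)\le\Theta(a-1)$.

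(ii) Here $\rho_0=b/(b-1)$, $t^*=0$, and $h=a-2$ in Corollary 5.3. Since $b/(a+b+2)\ge(a-1)/(a+1)=X_0$, we have $\psi(\zeta)=\Theta(0)$.

(iii) Take $1\le t\le d/4$, put $m:=d-1-t$, and take coprime integers $x,y$ with $1\le x\le m/2<y\le m$. Let $\zeta$ be the BF value for $t$ triangles and cross edges forming $K_{x,y}$. Then $\rho_t=(x+y)/y<2$.

Since $bT=3$, we have $t^*=t$, and no larger count is admissible. For $l\ge1$, the reduced numerator of $\rho_{t-l}$ is $x+y+3ly>2(m+l)$. So no smaller count is admissible either.

Any $H$ with ratio $\rho_t$ has $\gamma(H)$ divisible by $y$ and at most $m$. Hence $\gamma(H)=y$ and $\Xi(H)=x+y$. The side containing a vertex of degree $y$ has at most $x$ non-isolated vertices, so $\tau(H)\le x/(d+1)$. Therefore

$$
\kappa^+(\zeta)\le\Theta(t)-\frac{m}{2(d+1)},\qquad \psi(\zeta)\ge\psi^\star(\zeta)\ge\Theta(t)-\frac1{d+1}.
$$

Since $m\ge3d/4-1$, the difference is at least $1/3$ for large $d$.

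Coprime pairs have density $6/\pi^2$, so the number of triples $(t,x,y)$ is at least a constant times $d^3$. They give distinct values $\zeta$, since $\mathcal A(\zeta)=\{t\}$. There are at most $2d^3$ attainable values in all, because $(t,\Xi,\gamma)$ determines BF. ∎

For example, take $a=5$, $b=13$, and $\zeta=-202/195$. Theorem 3.3 gives the interval $[-97/105,\,31/525]$. By (i), every such edge has $\kappa=1/21$. Thus a BF value below $-1$ can certify positive OR curvature.

**Remark 6.2 (Where the Prior Moduli Are Nearly Optimal).** Taking $t=\lceil(\zeta-S)/T\rceil$ in Theorem 5.2 gives $\varphi^\star-\varphi<3/(a+1)$. Since $\psi\le\Theta(t^*)$, Corollary 5.3 gives $\psi-\psi^\star\le1/(b+1)$ whenever $\zeta\ge S+2/b$. For large degrees, gains of constant order therefore occur only for the interval at an exact BF value, and for the upper modulus on $[S,S+2/b)$.

MN observe that their upper bound jumps when an edge lies on a single 4-cycle. Every upper modulus must already be at least $\Theta(0)$ at that BF value, because $\psi^\star(S+2/b)=\Theta(0)$.

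## 7 Discussion

Theorems 5.1 and 5.2 give the strongest bounds on OR curvature that follow from BF and the endpoint degrees alone, for walks that are uniform on the neighbors. The remaining width comes from actual pairs of graphs that share these data. Narrowing it requires more information, such as the pair $(t,H)$ in Proposition 4.1.

### 7.1 Limitations

**Arithmetic.** The optimal interval needs the BF value as an exact fraction. Its evaluation takes $\mathcal O(a\log b)$ operations, against $\mathcal O(1)$ for Theorem 3.3. If BF is known only to lie between two numbers, the moduli of Theorem 5.2 apply.

**Scope.** The graphs are unweighted, and the extremes are taken over all graphs. Proposition 6.1(iii) counts BF values, not edges of a network. We have not measured the gain on data.

**Measures.** Some restriction on the walk is necessary. Suppose that it steps to a neighbor $v$ with probability proportional to $g(d_v)$, where $g$ is positive and unbounded. Take $G^-(t,H)$ with $t\ge1$ and with a non-adjacent pair in $\mathcal U_i\times\mathcal U_j$; this pair is at distance $3$. Attaching leaves to vertices other than $i$ and $j$ does not change $\kappa_{\rm BF}$.

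Raising the degree of a common neighbor, along a sequence on which $g\to\infty$, concentrates both measures there, so $\kappa\to1$. Doing this at the non-adjacent pair instead gives $\kappa\to-2$. At such BF values, the best closed interval is the trivial one, $[-2,1]$.

### 7.2 Open Problems

**Interior values.** We determine the two ends of the range. Which values between them are attained?

**Global hypotheses.** If every edge of a graph satisfies a BF bound, how much can the optimal edgewise moduli be improved?

## Appendix A. Deferred Proofs

### A.1 Proof of Proposition 4.1

Let $G^-$ have vertex set $\Omega$ and the following edges: $(i,j)$, the edges from $i$ to $\mathcal C\cup\mathcal U_i$, the edges from $j$ to $\mathcal C\cup\mathcal U_j$, and the edges of $H$.

Call a pair *excluded* if it lies in $\{i\}\times\mathcal U_j$, or in $\mathcal U_i\times\{j\}$, or in $\mathcal U_i\times\mathcal U_j$ without being an edge of $H$. Let $G^+$ join all pairs of $\Omega$ that are not excluded. If $\mathcal U_i\cup\mathcal U_j$ is nonempty, give $G^+$ one more vertex, adjacent to exactly this set.

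Both graphs have the prescribed degrees at $i$ and $j$, the prescribed $t$, and the prescribed $H$. Any graph with these data contains $G^-$ and has no edge on an excluded pair. In $G^+$, excluded pairs are at distance $2$ and all other pairs of $\Omega$ are at distance $1$. So $G^-$ maximizes all distances on $\Omega$, and $G^+$ minimizes them. It remains to compute $W_1$ in these two graphs. Write $\tau:=\tau(H)$, and let $K$ be a cover of weight $\tau$.

*Step 1 (the graph $G^-$).* Let $f$ be integer-valued and 1-Lipschitz, with $f(j)=0$ and $\varepsilon:=f(i)\in\{-1,0,1\}$. Then $f\le\min\{1,1+\varepsilon\}$ on $\mathcal C$.

Put $g:=1+\varepsilon-f$ on $\mathcal U_i$ and $g:=1+f$ on $\mathcal U_j$. Then $g\ge0$, and $g(u)+g(v)\ge1+\varepsilon$ on each edge $(u,v)$ of $H$. Since $\Delta\ge0$,

$$
\sum fr\le\varepsilon r_i+\min\{1,1+\varepsilon\}\,t\Delta+(1+\varepsilon)X_t+Y_t-\Big(w_i\sum_{\mathcal U_i}g+w_j\sum_{\mathcal U_j}g\Big).
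$$

For $1\le k\le1+\varepsilon$, the set

$$
\{u\in\mathcal U_i:g(u)\ge k\}\cup\{v\in\mathcal U_j:g(v)\ge2+\varepsilon-k\}
$$

is a cover. A vertex $z$ lies in at most $g(z)$ of these sets. So the subtracted term is at least $(1+\varepsilon)\tau$.

Equality holds throughout for $g=(1+\varepsilon)\mathbf 1_K$ and $f=\min\{1,1+\varepsilon\}$ on $\mathcal C$. This $f$ changes by at most $1$ along the edges at $i$ and $j$. On an edge of $H$, the pair $(f(u),f(v))$ is $(0,-1)$, $(1+\varepsilon,\varepsilon)$, or $(0,\varepsilon)$. Hence $f$ is 1-Lipschitz. Maximizing over $\varepsilon$ gives $W_1=1-L(t,\tau)$.

*Step 2 (the graph $G^+$).* Distances on $\Omega$ are at most $2$. Up to a constant, the integer-valued 1-Lipschitz functions are therefore the functions $\mathbf 1_A-\mathbf 1_B$, where $A,B\subseteq\Omega$ are disjoint and no edge joins them. The objective in (3.1) is $r(A)-r(B)$.

If $A$ or $B$ is empty, the best value is the total negative mass of $r$, which equals its total positive mass:

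$$
V:=Y_t+[-r_i]_++[-r_j]_+ .
$$

Otherwise, all pairs between $A$ and $B$ are excluded. Then one of the two sets lies in $\{i\}\cup\mathcal U_i$ and the other in $\{j\}\cup\mathcal U_j$, and $A\cup B$ contains at most one of $i,j$.

If $A\subseteq\{j\}\cup\mathcal U_j$, the objective is at most $\max\{[r_j]_+,[-r_i]_+\}\le V$.

If $A\subseteq\{i\}\cup\mathcal U_i$, then $(\mathcal U_i\cup\mathcal U_j)\setminus(A\cup B)$ is a cover. The objective is then at most

$$
X_t+Y_t-\tau+\max\{0,r_i,-r_j\}.
$$

This value is attained by $A=\mathcal U_i\setminus K$ and $B=\mathcal U_j\setminus K$, after adding $i$ to $A$, or $j$ to $B$, or neither. Hence $W_1=1-U(t,\tau)$. ∎

### A.2 Proof of Lemma 4.2

*Step 1 (upper bound).* The non-isolated vertices of either side form a cover, so $\tau(H)\le\min\{xw_i,yw_j\}$. It remains to show, when $0<\delta<w_j$, that

$$
\tau(H)\le yw_j-e\big((s+1)\ell-x\big).\tag{A.1}
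$$

With $\gamma$ held fixed, both sides are additive over the components that contain an edge. So consider one such component, whose degrees are at most $\gamma$.

It has at least $x+y-1$ and at most $\gamma x$ edges, so $\ell\le1$. If $(s+1)\ell\le x$, then (A.1) follows from $\tau\le yw_j$. Otherwise $\ell=1$ and $x\le s$. Since $e<\delta$,

$$
yw_j-xw_i=w_j-x\delta=e+(s-x)\delta\ge e(s+1-x),
$$

and (A.1) follows from $\tau\le xw_i$.

*Step 2 (a building block).* For $x\le y$, divide $[0,1]$ once into $x$ and once into $y$ equal intervals. Let $I(x,y)$ join an interval of the first division to one of the second when they overlap in positive length. This is the support of the classical north-west corner coupling of two uniform measures.

The intervals in a vertex cover of $I(x,y)$ cover $[0,1]$. So a cover with $p$ and $q$ vertices on the two sides has $p/x+q/y\ge1$, and hence

$$
\tau(I(x,y))=\min\{xw_i,yw_j\}.
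$$

The degrees on the second side are at most $2$. The $l$-th vertex of the first side has degree $\lceil ly/x\rceil-\lfloor(l-1)y/x\rfloor$. This is at most $\gamma$ if $y\le(\gamma-1)x$, and it equals $\gamma$ if $y=(\gamma-1)x+1$.

*Step 3 (attainment).* It suffices to construct a graph on $x+y$ vertices with no isolated vertex, degrees at most $\gamma$, and $\tau\ge F$. Since $\gamma\le\max\{x,y\}$, we can then add edges one at a time until the maximum degree is exactly $\gamma$. Adding edges does not decrease $\tau$.

If $x\ge y$, take $y$ disjoint stars centered in $\mathcal U_j$, with $x$ leaves in total and between $1$ and $\gamma$ leaves each. Then $\tau=yw_j\ge F$.

If $x<y$, then $\gamma\ge2$. When $\ell\le0$, take $I(x,y)$.

Otherwise $1\le\ell\le x$. Write $x=x_1+\dots+x_\ell$ with positive parts that differ by at most $1$. Take the disjoint union of the graphs $I(x_k,y_k)$, where $y_k:=(\gamma-1)x_k+1$. Then $\sum_k y_k=y$ and

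$$
x_kw_i-y_kw_j=x_k\delta-w_j .
$$

If these differences are all nonnegative or all nonpositive, then $\tau=\min\{xw_i,yw_j\}\ge F$.

If both signs occur, then $0<\delta<w_j$, and the two part sizes are $s$ and $s+1$. Exactly $(s+1)\ell-x$ parts have size $s$. Each of them has cover weight $y_kw_j-e$, and each other part has cover weight $y_kw_j$. So $\tau=yw_j-e((s+1)\ell-x)\ge F$. ∎

### A.3 Proof of Theorem 4.3

*Part (i).* Fix positive integers $N$ and $\gamma$, and put $c:=\lceil N/(\gamma+1)\rceil$. The triple $(x,N-x,\gamma)$ is a profile of type $j$ exactly when the integer $x$ lies in

$$
J(N,\gamma):=\big[\max\{c,\,N-n\},\ \min\{m,\,N-c,\,N-\gamma\}\big].
$$

Compare each lower limit with each upper limit. The inequality $c\le N-\gamma$ is equivalent to $N>\gamma$. Given this, $2c\le N$ fails only when $\gamma=1$ and $N$ is odd. The other four comparisons read

$$
N\le m+n,\qquad N\le(\gamma+1)\min\{m,n\},\qquad\gamma\le n.\tag{A.2}
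$$

Type $i$ is symmetric, with $\gamma\le m$ as the last condition.

Thus a profile of ratio $\rho$ requires $\rho=P/Q>1$ and $(N,\gamma)=(kP,kQ)$ for an integer $k\ge1$. The parity condition excludes only $k=1$, and only when $\rho$ is an odd integer. Each inequality in (A.2) stays true when $k$ decreases.

So a profile of ratio $\rho$ exists exactly when one exists at the base pair, which is condition (4.1). By Lemma 4.2, every profile is realized by a graph.

*Part (ii), lower bound.* Write $(N,\gamma):=(N_0,\gamma_0)$. By the above, any $H\in\mathcal H(m,n,\rho)$ has $(\Xi(H),\gamma(H))=\omega(N,\gamma)$ for some $\omega\ge1$.

Let a cover of $H$ have $p$ vertices in $\mathcal U_i$ and $q$ in $\mathcal U_j$. The numbers $x,y$ of non-isolated vertices on the two sides satisfy

$$
x\le\min\{m,\,p+\omega\gamma q\}\le\omega\bar x,\qquad y\le\min\{n,\,\omega\gamma p+q\}\le\omega\bar y .
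$$

Since $x+y=\omega N$ and $\max\{x,y\}\ge\omega\gamma$, the pair $(p,q)$ satisfies (4.2).

*Part (ii), attainment.* Let $(p,q)$ satisfy (4.2). We find a member of $\mathcal H(m,n,\rho)$ with cover weight at most $pw_i+qw_j$. If $p>m$ or $q>n$, any member will do, since each side is a cover.

Otherwise $p\le\bar x$ and $q\le\bar y$, and both $\bar x$ and $\bar y$ are positive. Choose $A\subseteq\mathcal U_i$ and $B\subseteq\mathcal U_j$ of sizes $\bar x$ and $\bar y$. Choose a set $K$ with $p$ vertices in $A$ and $q$ in $B$.

Consider the bipartite graphs on $A\cup B$ that have degrees at most $\gamma$, are covered by $K$, and have no isolated vertex outside $K$. Such graphs exist, because $\bar x-p\le\gamma q$ and $\bar y-q\le\gamma p$. Choose one, $H$, with the most edges and, subject to this, the fewest isolated vertices.

First, $\gamma(H)=\gamma$. If not, every pair in $A\times B$ that meets $K$ is an edge. By (4.2) and symmetry, assume $\bar y\ge\gamma$. If $p\ge1$, a vertex of $K\cap A$ has degree $\bar y$. If $p=0$, then $B\subseteq K$, and every vertex of $A$ has degree $\bar y$. Both cases are contradictions.

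Second, $\Xi(H)\ge N$. This follows from (4.2) if no vertex of $A\cup B$ is isolated. Otherwise, assume by symmetry that $z\in K\cap A$ is isolated. Every vertex of $B$ has degree $\gamma$, or we could join it to $z$. Every vertex of $A$ has degree at most $1$, or we could move one of its edges to $z$. Hence

$$
\Xi(H)=(\gamma+1)\bar y\ge(\gamma+1)\min\{n,\,p+q\}\ge N,
$$

by (4.1) and $N\le\bar x+\bar y\le(\gamma+1)(p+q)$.

Finally, we reduce $\Xi$ to exactly $N$. Fix a star with $\gamma$ edges in $H$. Let $H'$ be an edge-minimal subgraph that contains this star and has $\Xi(H')\ge N$. If equality holds, we are done.

Otherwise $H'$ has an edge outside the star, since $N\ge\gamma+1$. Deleting any such edge takes $\Xi$ from above $N$ to below $N$. So $\Xi(H')=N+1$, and every such edge is a component by itself. Also $\gamma\ge2$, since for $\gamma=1$ both $N$ and $\Xi(H')$ are even.

Take one of these edges $(z,z')$, with $z$ on the same side as the center of the star. Replace it by $(z,z'')$, where $z''$ is a leaf of the star. The new graph has $N$ non-isolated vertices and maximum degree $\gamma$. It is covered by $K$, with $z'$ replaced by $z''$ if $z'\in K$. This replacement does not increase the weight.

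*Part (iii).* The formula follows from Lemma 4.2. For the last statement, let $(x,y,\gamma)$ be a profile of type $j$ with $N:=x+y=\rho\gamma$. Suppose that type $j$ also occurs at some $\gamma'>\gamma$, with $N':=\rho\gamma'$. Put $c':=\lceil N'/(\gamma'+1)\rceil$. Then

$$
\max\{x,y\}\le\frac{\gamma N}{\gamma+1}\le\frac{\gamma'N'}{\gamma'+1},
$$

so $x,y\le N'-c'$. Moreover $x\le m$, $y\le n$, and $x\le N-\gamma\le N'-\gamma'$.

These inequalities show that the nonempty intervals $[x,N'-y]$ and $J(N',\gamma')$ meet. Hence there is a profile $(x',y',\gamma')$ of type $j$ and ratio $\rho$ with $x'\ge x$ and $y'\ge y$. This argument does not involve the weights, so it applies to type $i$ as well.

We claim that $F(x',y',\gamma')\ge F(x,y,\gamma)$. Let $\ell',s',e'$ be the parameters of the larger profile. The claim is clear if the correction $e'[(s'+1)\ell'-x']_+$ vanishes.

Otherwise $1\le\ell'\le x'$ and $w_i>(\gamma'-1)w_j$. The correction is then at most $e's'\ell'\le\ell'w_j$, so

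$$
F(x',y',\gamma')\ge(\gamma'-1)x'w_j\ge\gamma xw_j\ge yw_j\ge F(x,y,\gamma).
$$

*Part (iv).* The test (4.1) is explicit.

For $\tau^+$, the inequalities (A.2) are linear in $k$, so the largest $k$ of each type takes $\mathcal O(1)$ operations. With $N$ and $\gamma$ fixed, $F(x,N-x,\gamma)$ is the minimum of three affine functions of $x$. Its maximum over an integer interval is attained at an end of the interval or at an integer next to a crossing of two of these functions.

For $\tau^-$, write $\gamma:=\gamma_0$. Given (4.1), the first condition in (4.2) is equivalent to

$$
(\gamma+1)(p+q)\ge N_0,\qquad\gamma p+q\ge N_0-m,\qquad p+\gamma q\ge N_0-n .
$$

The second says that either $\gamma\le n$ and $\gamma p+q\ge\gamma$, or $\gamma\le m$ and $p+\gamma q\ge\gamma$. So the feasible set is a union of at most two systems of the form

$$
p+q\ge c_1,\qquad\gamma p+q\ge c_2,\qquad p+\gamma q\ge c_3,
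$$

with integers $c_1,c_2,c_3$. In such a system, the least feasible $q$ for a given $p$ is $\max\{c_2-\gamma p,\ \eta(p)\}$, where

$$
\eta(p):=\max\{0,\ c_1-p,\ \lceil(c_3-p)/\gamma\rceil\}.
$$

Let $p^*$ be the least integer $p\ge0$ with $\eta(p)\ge c_2-\gamma p$. It is found by solving three linear inequalities, one for each term of $\eta$.

When $p$ increases by $1$, $\eta$ falls by at most $1$. So $\eta(p)$ is the least feasible $q$ for all $p\ge p^*$, and there the cost is nondecreasing because $w_i\ge w_j$. For $p<p^*$ the cost is affine in $p$. The minimum is therefore attained at a nonnegative member of $\{0,\,p^*-1,\,p^*\}$. ∎
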